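# On Control Reachability in Phaser Programs with Task Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Checking assertions is undecidable for phaser programs that create arbitrarily many phasers. We show that it becomes decidable when any task may fail at any time, where a failing task stops and is silently deregistered. Tasks have finite control and share a finite memory with arbitrary atomic updates. We bound neither the number of tasks, nor the number of phasers, nor the gaps between phases, and we allow every registration graph. The problem is complete for the hyper-Ackermannian class $\mathbf F_{\omega^\omega}$. As a consequence, one can decide whether such a program, run *without* failures, has a safety proof by an inductive invariant that quantifies universally over tasks. The proof uses a well-quasi-ordering in which a configuration grows when its tasks share fewer phasers. It extends to dynamically created locks and to first-class phasers. A guard that counts the tasks on a phaser preserves decidability exactly when it is downward closed. The atomic statement `next{stmt}` is excluded from these results: with arbitrarily many phasers it makes the problem undecidable even under failures.

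## 1 Introduction

We study the safety of parallel programs that create tasks and phasers at run time. Phasers [20] descend from the clocks of X10 [6] and are part of Habanero Java. A task registered to a phaser owns a *signal* value and a *wait* value on it. The `signal` command increments the first. The `wait` command increments the second, but blocks until that value is smaller than the signal value of every registered task. A task passes registrations to the tasks it spawns, and loses its own when it drops them or terminates. Barriers, pipelines and futures can all be programmed this way.

Ganjei, Rezine, Henrio, Eles and Peng [11] studied *control reachability*, which covers assertion violations, races and registration errors. They proved it decidable for programs that create finitely many phasers and avoid `next{stmt}`, and undecidable when either restriction is lifted. Their termination guarantee therefore does not apply to a pipeline with one phaser per stage.

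The undecidability for arbitrarily many phasers depends on tasks being reliable. We let a task *fail* at any moment, as it would on cancellation or on an uncaught exception. It stops, it is deregistered from its phasers, and nobody is notified. Under this semantics no bound on the phasers is needed. The semantics also answers a question about reliable programs, since a program is safe under failures exactly when its failure-free safety has a universally quantified proof.

With failures, a configuration with more tasks can simulate one with fewer. This alone gives no algorithm, because rings of tasks and phasers of different lengths are pairwise incomparable. We need a second observation: sharing a phaser can only block. The procedure of [11] uses the fact that larger gaps between signal and wait values allow more behaviours. Two tasks on different phasers behave as if their gap were infinite. We therefore regard a configuration as larger if it has more tasks, larger gaps and *less sharing*. This yields a well-quasi-ordering with no restriction on the registration graph.

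Our contributions concern programs with finite control, finite shared memory with atomic updates, and no `next{stmt}` unless stated otherwise.

- Control reachability with failures is decidable and $\mathbf F_{\omega^\omega}$-complete, with arbitrarily many tasks and phasers and unbounded gaps (Theorems 3 and 7).
- It is decidable whether the failure-free program has a universal inductive invariant that excludes the target. No bound on the number of quantifiers is given in advance, and an invariant is computed if one exists (Theorem 4).
- Both results survive the addition of locks, broadcasts and phaser passing (Theorem 5). Among guards that count the tasks on a phaser, exactly the downward closed ones preserve decidability (Theorem 8).
- With failures, `next{stmt}` preserves decidability when the number of phasers is bounded, and destroys it otherwise (Theorems 6 and 9).

*Related work.* The closest work is [11], preceded by [10] for bounded numbers of tasks and phasers. From [11] we take the language and the idea of measuring phases against one level per phaser. Obtaining decidability from unreliability goes back to lossy channel systems [4] and well-structured systems [1]. For dynamic graphs one usually bounds the length of paths [16], and failures need not remove the need for a restriction on the graph: coverability in ad hoc networks stays undecidable when nodes may crash [7]. Dynamically created locks are treated in [15] for nested locking without shared variables.

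Deleting the processes that block a global condition is the principle of monotonic abstraction [2]. Universal invariants underlie view abstraction [3] and thread-modular proofs at many levels [12]. The connection between such invariants, runs with deletions and well-quasi-orderings appears in [14,18], and [18] shows that inferring universal invariants is undecidable for general relational systems. Our part is the ordering that makes this connection effective for phasers.

The combinatorial proof uses maximal disjoint subfamilies, as in the sunflower lemma [8]. Huczynska and Ruškuc [13] combine the same device with Dickson's lemma to order graphs with boundedly many disjoint edges by homomorphic images. We derive complexity bounds from controlled bad sequences in the manner of [9,19]. Our lower bound is a reduction from [5].

*Outline.* Sec. 2 gives an example and Sec. 3 defines the problem. Sec. 4 introduces the ordering and bounds its bad sequences. Sec. 5 derives the verification procedure and its extensions. Sec. 6 contains the hardness and undecidability results, and Sec. 7 concludes.

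## 2 Motivating example

The following program repeatedly builds a pipeline of arbitrary length. The annotation `WAIT` registers a task so that it blocks nobody.

```
bool done;                          Stage(g, p){
main(){                               q = newPhaser();
  while(ndet()){                      if(ndet())
    done = false;                       asynch(Stage, g, q:WAIT);
    g = newPhaser();                  p.wait();
    p = newPhaser();                  assert(!done);   // critical
    asynch(Stage, g, p:WAIT);         exit;
    p.drop();                       }
    g.signal(); g.wait(); g.drop();
    done = true;
  }
}
```

Each stage waits until its predecessor has left, and `main` waits on `g` until all stages have left. The registration graph contains arbitrarily long paths.

The assertion holds with or without failures, because every living stage blocks `main` on `g`. Now consider mutual exclusion on the critical line. It holds for reliable tasks. However, if the second stage fails while the first is on that line, the third may enter. Our procedure proves the assertion and finds this run. By Theorem 4, the run also shows that no universal invariant proves mutual exclusion for the reliable program.

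The example also explains the ordering. Take a long chain of waiting stages and let every other one fail. The survivors share only `g`. They can imitate the waiting stages of a short chain, since each of them is blocked by fewer tasks.

## 3 Phaser programs and reachability with failures

**Programs.** A program consists of finite sets $M$ of memory values, $Q$ of control locations and $V$ of phaser variables, initial elements $m_0\in M$ and $q_0\in Q$, and finitely many rules
$$(m,q)\xrightarrow{\ \mathit{stmt}\ }(m',q').$$
The set $M$ stands for the valuations of the shared Boolean variables. A rule reads and writes the memory in one step, so operations such as test-and-set are available. The statements are listed below.

**Configurations.** A configuration has a memory value and a finite set of tasks. Each task $t$ has a location and a partial map from variables to *registrations* $(p,w,s)$. Here $p$ is a phaser, $w\in\mathbb N$ is a wait value and $s\in\mathbb N\cup\{\infty\}$ is a signal value.

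A *slot* is a pair $x=(t,v)$ on which this map is defined. We write $w(x)$ and $s(x)$ for its values. Two slots *meet* if they have the same phaser; in particular, every slot meets itself. For slots that meet we put
$$\mathrm{gap}(x,y)=s(y)-w(x).$$
We require all gaps of a configuration to be nonnegative. The steps below preserve this.

The initial configuration $c_{init}$ has memory $m_0$, one task at $q_0$, and no slots. A *restriction* of a configuration is obtained by deleting some tasks together with their slots.

**Semantics.** In a *program step*, a task $t$ applies a rule that matches the memory and its location. It updates both and executes the statement.

- `skip` has no further effect.
- `v = newPhaser()` gives $(t,v)$ the registration $(p,0,0)$ for a fresh $p$.
- `v.signal()` increments $s(t,v)$.
- `v.wait()` requires $\mathrm{gap}((t,v),y)\ge1$ for every slot $y$ that meets $(t,v)$. It increments $w(t,v)$.
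- `v.drop()` removes the slot $(t,v)$.
- `asynch`$(q,f,W)$, where $f$ is a partial map on $V$ and $W\subseteq V$, creates a task $u$ at location $q$. For $v\in\mathrm{dom}f$, the slot $(u,v)$ is a copy of $(t,f(v))$. Its signal value is replaced by $\infty$ if $v\in W$, which models the `WAIT` mode.
- `exit` deletes $t$.

A statement that needs a missing slot is disabled. A *failure* deletes an arbitrary task and changes nothing else. A *run* is a sequence of program steps and failures.

Here `newPhaser` overwrites an earlier registration of $v$, whereas in [11] that registration stays in force. Theorem 6 covers this difference.

**Reachability.** A *target* is a finite set of pairs, each consisting of a memory value and a multiset of locations. A *target configuration* has, for one of these pairs, the given memory value and distinct tasks at the given locations. We write $b$ for the size of the largest multiset. Targets express assertion violations and races. They also express registration errors, since a location can record which variables are registered.

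Let $\mathrm{dist}(c)$ be the least number of program steps in a run from $c$ to a target configuration, or $\infty$ if there is no such run. Failures are not counted.

**Definition 1 (Control reachability with failures).** Given a program and a target, decide whether $\mathrm{dist}(c_{init})<\infty$.

For programs in which every task can always execute `exit` without changing the memory, this is ordinary control reachability.

**Lemma 1 (Few tasks).** *If $\mathrm{dist}(c)=r<\infty$, then some restriction of $c$ with at most $r+b$ tasks has distance $r$. Moreover, every $r'<r$ is the distance of some configuration.*

*Proof.* Fix a run from $c$ to a target configuration with $r$ program steps. Keep those tasks of $c$ that perform a program step or witness the target at the end. Delete the other tasks of $c$ throughout the run. Deleting a task never disables a step of another task, so the restriction has distance at most $r$. Its distance is at least $r$ because $c$ reaches it by failures.

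For the second claim, take a configuration of the run with $r'$ program steps remaining. Its distance is $r'$, since otherwise the run could be shortened. ∎

## 4 A sharing-based symbolic representation

We first compare configurations by what they can do in $r$ steps. We then encode this comparison in a combinatorial ordering and show that it is a well-quasi-ordering.

**Definition 2.** We write $c\preceq_r c'$ if $c$ and $c'$ have the same memory and there is an injection $e$ from the tasks of $c$ to those of $c'$ with the following properties.

1. The tasks $t$ and $e(t)$ have the same location and the same registered variables. We extend $e$ to slots by $e(t,v)=(e(t),v)$.
2. Whenever $e(x)$ and $e(y)$ meet in $c'$, the slots $x$ and $y$ meet in $c$ and
$$\mathrm{gap}(e(x),e(y))\ \ge\ \min(r,\mathrm{gap}(x,y)).$$

Slots that meet in $c$ may thus be sent to slots on different phasers.

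**Lemma 2 (Replay).** *If $c\preceq_r c'$ and $\mathrm{dist}(c)\le r$, then $\mathrm{dist}(c')\le\mathrm{dist}(c)$.*

*Proof.* We replay a shortest run from $c$ step by step. If $c$ is a target configuration, so is $c'$. If $d$ arises from $c$ by a failure, then restricting $e$ shows $d\preceq_r c'$.

Suppose that $r\ge 1$ and that $d$ arises by a program step of $t$. In $c'$, let all tasks outside the image of $e$ fail, and then let $e(t)$ apply the same rule. We check that this is possible and gives some $d'$ with $d\preceq_{r-1}d'$.

- *Wait on slot $x$.* Every remaining slot that meets $e(x)$ has the form $e(y)$, where $y$ meets $x$. Since $\mathrm{gap}(x,y)\ge1$ and $r\ge1$, the wait of $e(x)$ is enabled. On both sides the affected gaps decrease by one, and $\min(r,z)-1=\min(r-1,z-1)$.
- *Signal.* On both sides the affected gaps increase by one.
- *New phaser.* On both sides the new slot meets only itself, with gap $0$.
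- *Asynch.* Extend $e$ to the new task. A copied slot meets the same slots as its original. Each new gap is either the gap between the corresponding originals or is $\infty$ on both sides.
- *Skip, drop, exit.* These only remove corresponding slots and tasks, if any.

Each program step is replayed by exactly one program step, which proves the claim. ∎

*Families.* A *signature* $\sigma$ has finitely many *tags* and finitely many *sorts*. A sort $\tau$ has an arity $a(\tau)\ge0$ and a dimension $d(\tau)\ge0$. Its *rank* is $a(\tau)+d(\tau)$.

A *family* over $\sigma$ consists of a tag and a finite multiset of *items*. An item has a sort $\tau$, a tuple of $a(\tau)$ pairwise distinct *names*, and a tuple of $d(\tau)$ natural numbers called *entries*. The *weight* of a family is its number of items plus the sum of all its entries.

We write $A\sqsubseteq B$ if the tags agree and there is an injection $e$ from the items of $A$ to those of $B$ such that:

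- $e$ preserves sorts and does not decrease any entry;
- if the $i$-th name of $e(x)$ equals the $j$-th name of $e(y)$, then the $i$-th name of $x$ equals the $j$-th name of $y$.

We say that such an $e$ *reflects equalities*. The relation $\sqsubseteq$ is a quasi-ordering. A sequence $A_0,A_1,\dots$ is *bad* if $A_i\not\sqsubseteq A_j$ for all $i<j$.

*Encodings.* For a phaser $p$ occurring in $c$, let $\mathrm{lev}(p)$ be the largest wait value on $p$. All signal values on $p$ are at least $\mathrm{lev}(p)$. The family $\mathrm{enc}_r(c)$ has the memory of $c$ as its tag, and one item for each task.

- The sort records the location, the registered variables, and which of these have the same phaser.
- The names are the distinct phasers of the task, in the order of their first occurrence in a fixed enumeration of $V$.
- Each slot $x$ of the task, on phaser $p$, contributes the entries $\min(r,\mathrm{lev}(p)-w(x))$ and $\min(r,s(x)-\mathrm{lev}(p))$.

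The signature depends only on the program, and its ranks are at most $3|V|$.

**Lemma 3.** *If $\mathrm{enc}_r(c)\sqsubseteq\mathrm{enc}_{r'}(c')$, then $c\preceq_r c'$.*

*Proof.* The injection on items is an injection on tasks that satisfies condition 1 of Definition 2. Let $e(x)$ and $e(y)$ meet on $p'$. Equalities are reflected, so $x$ and $y$ meet on some $p$. Comparing entries gives
$$\begin{aligned}\mathrm{gap}(e(x),e(y))&=(\mathrm{lev}(p')-w(e(x)))+(s(e(y))-\mathrm{lev}(p'))\\&\ge\min(r,\mathrm{lev}(p)-w(x))+\min(r,s(y)-\mathrm{lev}(p))\\&\ge\min(r,\mathrm{gap}(x,y)).\qquad∎\end{aligned}$$

*Controlled sequences.* A signature with $k$ sorts is *$n$-small* if $2^{k+1}\le n$, it has at most $n$ tags, and all its ranks are less than $n$. This forces $n\ge2$. Fix the elementary function
$$h(n)=2^{(n+1)^{3n}}.$$
A *control function* is a nondecreasing function $g\ge h$. A *$g$-controlled bad sequence* over $\sigma$ is a bad sequence $A_0,\dots,A_{\ell-1}$, possibly empty, together with numbers $n_0,\dots,n_\ell$ such that $\sigma$ is $n_0$-small and, for all $i<\ell$,
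$$\mathrm{weight}(A_i)\le n_i\qquad\text{and}\qquad h(n_i)\le n_{i+1}\le g(n_i).$$

With superscripts denoting iteration, define operators on functions by
$$T_0(g)(n)=g^{n+1}(n),\qquad T_{\rho+1}(g)(n)=\big(T_\rho^{\,n+1}(g)\big)(n).$$
By induction on $\rho$, if $g$ is a control function then so is $T_\rho(g)$, and $g\le T_\rho(g)\le T_{\rho+1}(g)$. In particular $g(g(n))\le T_\rho(g)(n)$ for $n\ge1$.

The rest of this section proves the following theorem.

**Theorem 1.** *Let all ranks of $\sigma$ be less than $\rho$. Every $g$-controlled bad sequence over $\sigma$ satisfies $n_\ell\le T_\rho(g)(n_0)$. In particular, $\sqsubseteq$ is a well-quasi-ordering on the families over $\sigma$.*

Call a sort $\tau$ *$N$-rich* in $B$ if $B$ has $N$ items of sort $\tau$ whose entries are all at least $N$ and no two of which share a name. An $N$-rich sort is $N'$-rich for every $N'\le N$. We write $B-\tau$ for $B$ without its items of sort $\tau$. The next two lemmas show that a rich sort can be ignored, and that a sort of maximal rank which is not rich can be replaced by sorts of lower rank.

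**Lemma 4.** *Let $\sigma$ be $n$-small, let $A$ have weight at most $n$, and let $\tau$ be $n^2$-rich in $B$. If $A-\tau\sqsubseteq B-\tau$, then $A\sqsubseteq B$.*

*Proof.* The image of $A-\tau$ contains at most $n(n-1)$ names. Each of them occurs in at most one of the $n^2$ items that witness richness. Hence at least $n$ witnesses avoid all these names. Send the $\tau$-items of $A$ injectively to such witnesses. Their entries are large enough. Each of their names occurs only once in the whole image, so there is no new equality to reflect. ∎

**Lemma 5.** *Let $\sigma$ be $n$-small and let $\tau$ be a sort of maximal rank $\rho$. There is an $h(n)$-small signature $\sigma'$ whose sorts are those of $\sigma$ other than $\tau$, together with new sorts of rank less than $\rho$. There is also a map $B\mapsto B'$, from the families over $\sigma$ in which $\tau$ is not $n^2$-rich to families over $\sigma'$, such that*
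$$\mathrm{weight}(B')\le\mathrm{weight}(B)\qquad\text{and}\qquad B_1'\sqsubseteq B_2'\ \Rightarrow\ B_1\sqsubseteq B_2.$$

*Proof.* Call a $\tau$-item *large* if all its entries are at least $n^2$. Choose a maximal collection $X$ of large items of $B$ no two of which share a name. Then $|X|<n^2$. We first eliminate the large items.

- Suppose $a(\tau)\ge1$. Number the names that occur in $X$; there are fewer than $n^3$. By maximality, every large item contains a numbered name. From each item, *of any sort*, that contains numbered names, delete these names. Give the item a new sort that records its old sort, the deleted positions and the numbers of the deleted names.
- Suppose $a(\tau)=0$. Then $X$ contains all large items. Number them and record $|X|$ in the tag. Replace the $j$-th one, with entries $z_1,\dots,z_{d(\tau)}$, by $z_i$ items of a new sort $(j,i)$ of rank $0$, for each $i$. If $\rho=0$, this introduces no sort.

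Every item that still has sort $\tau$ now has an entry below $n^2$. Delete the first such entry and record its position and value in a new sort. The result is $B'$.

The weight has not increased, and all new sorts have rank below $\rho$. Let $\sigma'$ contain the old sorts other than $\tau$ and all tags and sorts that this construction can produce. There are at most $n^3$ tags. The number of sorts is at most $n\cdot(n^3)^{n-1}+2n^3<n^{3n}$. So $\sigma'$ is $h(n)$-small.

Let $e$ witness $B_1'\sqsubseteq B_2'$. It sends each item to one with the same old sort and the same recorded information. If $a(\tau)=0$, the tags show that $B_1$ and $B_2$ have equally many large items. In that case send the $j$-th large item to the $j$-th; counting the items of the sorts $(j,i)$ shows that its entries do not decrease. We obtain an injection from $B_1$ to $B_2$ that preserves sorts and does not decrease entries.

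Suppose that two positions in its image carry the same name. If this name is numbered in $B_2$, both corresponding positions in $B_1$ carry the name that has the same number there. Otherwise neither position was deleted, and $e$ reflects the equality. ∎

*Proof of Theorem 1.* We prove the following claim, for all control functions $g$, by lexicographic induction on $(\rho,k)$.

> If all ranks of $\sigma$ are at most $\rho$ and at most $k$ sorts have rank $\rho$, then every $g$-controlled bad sequence satisfies $n_\ell\le T_\rho^{\,2^{k+1}-1}(g)(n_0)$.

The case $k=0$ is the bound in the theorem.

*Case $(0,0)$.* There are no sorts, so a bad sequence repeats no tag. Thus $\ell\le n_0$ and $n_\ell\le g^{\ell}(n_0)\le T_0(g)(n_0)$.

*Case $(\rho+1,0)$.* Let $k$ be the number of sorts. We have $2^{k+1}\le n_0$, so the claim for $(\rho,k)$ gives $n_\ell\le T_\rho^{\,n_0+1}(g)(n_0)=T_{\rho+1}(g)(n_0)$.

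*Case $(\rho,k)$ with $k\ge1$.* We may assume that $\ell\ge1$ and that some sort $\tau$ has rank $\rho$. Put $H=T_\rho^{\,2^k-1}(g)$. Define indices $0=i_0<i_1<\dots<i_u=\ell$ by letting $i_{j+1}$ be the least $i>i_j$ such that $i=\ell$ or $\tau$ is $n_{i_j}^2$-rich in $A_i$.

Consider the families strictly between positions $i_j$ and $i_{j+1}$. Lemma 5 applies to all of them with $n=n_{i_j}$. Their images, with the numbers $n_{i_j+1},\dots,n_{i_{j+1}}$, form a $g$-controlled bad sequence over $\sigma'$, because $h(n_{i_j})\le n_{i_j+1}$. The signature $\sigma'$ has at most $k-1$ sorts of rank $\rho$. By induction,
$$n_{i_{j+1}}\le H(n_{i_j+1})\le H(g(n_{i_j}))\le H(H(n_{i_j}))\le T_\rho(H)(n_{i_j}).$$

Now consider $A_{i_0}-\tau,\dots,A_{i_{u-1}}-\tau$. For $j<j'<u$, the sort $\tau$ is $n_{i_{j'-1}}^2$-rich in $A_{i_{j'}}$, and hence $n_{i_j}^2$-rich. By Lemma 4 this sequence is bad. With the numbers $n_{i_0},\dots,n_{i_u}$ it is $T_\rho(H)$-controlled over $\sigma$ without $\tau$. A second use of the induction hypothesis gives
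$$n_\ell\le T_\rho^{\,2^k-1}\big(T_\rho(H)\big)(n_0)=T_\rho^{\,2^{k+1}-1}(g)(n_0).$$
This proves the claim.

Finally, suppose there were an infinite bad sequence. Choose numbers $n_i$ that bound its weights, with $\sigma$ being $n_0$-small and $n_{i+1}\ge h(n_i)$. Choose a control function $g$ with $g(n_i)\ge n_{i+1}$ for all $i$. The bound applies to every prefix, although the $n_i$ tend to infinity. This is a contradiction. ∎

## 5 A symbolic verification procedure

### 5.1 Short runs

Fix a program and a target. Let $n_0$ be the least number above $b$ and $3|V|$ for which the signature of the encodings is $n_0$-small. It is elementary in the size of the input. Put
$$L=T_{3|V|+1}(h)(n_0).$$

**Theorem 2.** *Every configuration of finite distance has distance less than $L$.*

*Proof.* Suppose some configuration has distance $\ell$. By Lemma 1, for each $r\le\ell$ there is a configuration $c_r$ of distance $r$ with at most $r+b$ tasks. Put $A_r=\mathrm{enc}_r(c_r)$.

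The sequence $A_0,\dots,A_\ell$ is bad. Indeed, if $A_r\sqsubseteq A_{r'}$ with $r<r'$, then Lemmas 3 and 2 give $\mathrm{dist}(c_{r'})\le r$, which is false.

Let $n_r=h^r(n_0)$. The weight of $A_r$ is at most $(r+b)(1+2|V|r)$. For $r=0$ this is at most $n_0$. For $r\ge1$, the numbers $r$, $b$ and $2|V|$ are all smaller than $n=n_{r-1}$, so the weight is at most $2n^3\le h(n)=n_r$. The sequence is therefore $h$-controlled, and Theorem 1 gives $\ell<n_{\ell+1}\le L$. ∎

### 5.2 The procedure

Let $S_r$ be the set of configurations with at most $r+b$ tasks and with all wait and signal values at most $2r$. It is finite up to renaming. Let $\Phi_r$ consist of its members of distance exactly $r$. This set is computed by exploring the runs with at most $r$ program steps.

**Lemma 6.** *If $\mathrm{dist}(c)=r$, then $\phi\preceq_r c$ for some $\phi\in\Phi_r$.*

*Proof.* Take the restriction $\hat c$ given by Lemma 1. Obtain $\phi\in S_r$ from $\hat c$ by replacing each registration $(p,w,s)$ with
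$$\big(p,\ r-\min(r,\mathrm{lev}(p)-w),\ r+\min(r,s-\mathrm{lev}(p))\big).$$
Each gap $z$ becomes a number between $\min(r,z)$ and $z$. Hence $\hat c\preceq_r\phi$ and $\phi\preceq_r c$. Two applications of Lemma 2 give $\mathrm{dist}(\phi)=r$. ∎

> **Procedure** check(program, target). For $r=0,1,2,\dots$:
> 1. If $\mathrm{dist}(c_{init})=r$, return a run that witnesses this.
> 2. Compute $\Phi_r$.
> 3. If $\Phi_r=\emptyset$, return `unreachable` together with $\Phi_0,\dots,\Phi_{r-1}$.

**Theorem 3.** *Control reachability with failures is decidable for the programs of Sec. 3, and belongs to $\mathbf F_{\omega^\omega}$.*

*Proof.* If $\Phi_r$ is empty, no configuration has distance $r$, by Lemma 6. By Lemma 1, none has a larger finite distance. So the answer `unreachable` is correct. By Theorem 2 the procedure stops at some $r\le L$, and its running time is elementary in $L$ and the input size.

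Recall the fast-growing hierarchy generated by $h$:
$$h_0=h,\qquad h_{\alpha+1}(n)=h_\alpha^{\,n+1}(n),\qquad h_\lambda(n)=h_{\lambda(n)}(n),$$
with the standard fundamental sequences, in which $\omega(n)=n+1$. Induction on $\rho$ shows that $T_\rho(h_\alpha)=h_{\alpha+\omega^\rho}$ whenever $\alpha$ is a multiple of $\omega^\rho$. Hence
$$L=h_{\omega^{3|V|+1}}(n_0)\le h_{\omega^\omega}(n_0).$$
The class $\mathbf F_{\omega^\omega}$ is unchanged when its hierarchy is generated by a strictly increasing primitive recursive function, and when its time bounds are composed with elementary functions [19, Sec. 4]. ∎

We now turn to reliable tasks. A *safety proof* is a set of configurations that contains $c_{init}$, is closed under program steps, and contains no target configuration. Failures play no part in this definition.

A set $I$ is *$k$-universal* if $c\in I$ holds exactly when all restrictions of $c$ with at most $k$ tasks belong to $I$. Such sets are defined by quantifying universally over at most $k$ tasks and imposing any condition on the memory and on their locations, phasers and phases.

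**Theorem 4.** *A program of Sec. 3 has a $k$-universal safety proof for some $k$ if and only if the target is unreachable with failures. The existence of such a proof is therefore decidable, and one can be computed when it exists.*

*Proof.* A $k$-universal set is closed under restriction, and so under failures. If it is a safety proof, it contains every configuration reachable with failures.

Conversely, suppose the target is unreachable. Then $I=\{c\mid\mathrm{dist}(c)=\infty\}$ is a safety proof and is closed under restriction. By Lemma 1 and Theorem 2, each configuration outside $I$ has a restriction outside $I$ with at most $L+b$ tasks. So $I$ is $(L+b)$-universal.

By Lemmas 2 and 6, $c\in I$ holds exactly when $\phi\not\preceq_j c$ for all $\phi$ in the returned sets $\Phi_j$. By Definition 2, each of these conditions is a universal formula about the memory, locations, registered variables, equality of phasers and constant bounds on gaps. ∎

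### 5.3 Other synchronization constructs

We add three statements, each executed by a task $t$.

- `v.await`$(G;X_1,\dots,X_k)$ is a *counting guard*, with $G\subseteq\mathbb N^k$ and $X_i\subseteq Q\times V$. Let $z_i$ be the number of slots $(u,v')$ that meet $(t,v)$ and for which $u\ne t$ and the pair (location of $u$, $v'$) lies in $X_i$. The statement is enabled if $(z_1,\dots,z_k)\in G$, and has no further effect.
- `broadcast`$(f)$, with $f$ a partial map on $Q$, is enabled if $f$ is defined on the locations of all other tasks. It applies $f$ to these locations.
- `v = fetch`$(q,v')$ copies into $(t,v)$ the slot $(u,v')$ of some task $u$ at location $q$.

A downward closed $G$ is given by the finitely many minimal vectors outside it. The guard $G=\{0\}$ turns a phaser into a dynamically created lock. Locations record which locks a task holds, and a task acquires a lock when no other task holds it. Reader-writer locks and semaphores with a fixed number of task-owned permits are similar. A failure releases whatever the task holds. With `fetch`, phasers can be passed between existing tasks.

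**Theorem 5.** *Theorems 3 and 4 remain true with `broadcast`, `fetch` and downward closed counting guards.*

*Proof.* Only Lemmas 1 and 2 depend on the statements.

In Lemma 1, deleting a task lowers the counts of a guard and cannot disable a broadcast. We also keep the tasks whose slots are fetched, so $r+b$ becomes $2r+b$, there and wherever the lemma is used. The weight bound in Theorem 2 becomes $3n^3$, which is still at most $h(n)$.

In Lemma 2, the map $e$ is a bijection once the tasks outside its image have failed. A broadcast then acts identically on both sides. A fetch from $u$ is replayed by a fetch from $e(u)$ and is checked like `asynch`. For a guard, $e^{-1}$ sends the slots counted in $c'$ injectively to slots counted in $c$. The counts in $c'$ are thus no larger, and they lie in $G$. ∎

We return to the language of [11]. Its statement `v.next{stmt}` is enabled when all tasks registered to the phaser stand at that same statement. One of them is chosen to execute `stmt`, and each continues with a signal and a wait. Its targets may also prescribe how finitely many tasks relate to finitely many phasers, without constraining phases.

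**Theorem 6.** *For the language and the control targets of [11], control reachability with failures belongs to $\mathbf F_{\omega^\omega}$ in each of the following cases.*

1. *The program does not use `next{stmt}`.*
2. *A bound $K$ is given on the number of phasers created in any run with failures.*

*Proof.* Take the finitely many control sequences as locations. Three differences from Sec. 3 remain.

*Targets.* Give each phaser mentioned in the target a mark. At creation, a phaser may receive an unused mark, and the memory records which marks are used. Each task stores in its location how it relates to each marked phaser, and passes this on when it spawns. The target then concerns only memory and locations.

*Atomic next.* In case 2, also number all phasers at creation in the same way. The locations then tell who is registered to which phaser, so the rule for `next{stmt}` is a broadcast.

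*Overwritten registrations.* In [11], a registration overwritten by `newPhaser` becomes an *orphan*. It keeps its signal value and blocks waits until its task disappears. For a slot $x$ and a task $u$, let $\mathrm{gap}(x,u)$ be the least $s-w(x)$ over the signal values $s$ of the orphans of $u$ on the phaser of $x$, or $\infty$ if there are none. Add to Definition 2 the condition
$$\mathrm{gap}(e(x),e(u))\ge\min(r,\mathrm{gap}(x,u)).$$
Lemma 1 is unaffected. In Lemma 2, waits and copies treat the new gaps like the old ones. When a slot $y$ of $u$ becomes an orphan, $\mathrm{gap}(x,u)$ is replaced by its minimum with $\mathrm{gap}(x,y)$, read as $\infty$ if the slots do not meet. This preserves the condition.

It remains to restore Lemma 3 with bounded rank. Record the creator of each phaser, and never reuse task identifiers. A task has at most $|V|$ orphans on phasers it did not create, since it received these registrations at birth. We consider only configurations with this property. Extend the item of a task $t$ by:

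- the phaser and the signal entry of each such orphan, taking the level to be $0$ on a phaser without slots;
- the identifier of $t$, as a name;
- for each slot $x$ of $t$, the creator $u$ of its phaser as a name, and the entry $\min(r,\mathrm{gap}(x,u))$, which is $r$ if $u$ is absent.

Repeated names are listed once, and the sort records the pattern of repetitions. The rank is at most $7|V|+1$.

Suppose $\mathrm{gap}(e(x),e(u))$ is finite. If $e(u)$ did not create the phaser of $e(x)$, the relevant orphan is listed in its item, and the computation of Lemma 3 applies. If it did, then $u$ created the phaser of $x$, because equalities are reflected. The last entry above then gives the inequality.

Theorem 2 follows with $7|V|+1$ in place of $3|V|$. It suffices to explore the runs from $c_{init}$ up to that bound. ∎

## 6 Limitations of deciding reachability with failures

We first show that the complexity bound is tight.

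A *nested reset counter system of order two* acts on finite unordered trees of height at most two, with labels from a finite set. It has two kinds of transitions.

- An *update* $(a_0,\dots,a_i)\to(a'_0,\dots,a'_j)$, with $i,j\le2$, selects a path from the root labelled $a_0,\dots,a_i$ and relabels it up to depth $\min(i,j)$. If $j>i$, it extends the path by new nodes with the remaining labels. If $j<i$, it deletes the subtree at the path's node of depth $j+1$.
- A *reset* selects and relabels such a path with $i\le1$. For a given label $a$, it deletes all subtrees rooted at $a$-labelled children of the path's last node.

Coverability asks whether a given tree can reach a tree from which a second given tree is obtained by deleting subtrees. This problem is $\mathbf F_{\omega^\omega}$-complete [5, Thm. 2].

**Theorem 7.** *Control reachability with failures is $\mathbf F_{\omega^\omega}$-complete for the programs of Sec. 3. So is the existence of a universal safety proof.*

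*Proof.* The class is closed under complement, so by Theorems 3 and 4 it suffices to reduce coverability to reachability with failures.

Updates with fresh labels can build the initial tree and check for the final tree, one child of the root at a time. So we may start from a single root and ask for a given root label. Deleting subtrees along the way does not help to reach that label, because a larger tree can repeat every transition of a smaller one.

The memory holds the root label and a lock. Each child of the root is a *node task*, whose location stores its label. For each label $a$, a node task has a private phaser whose gap is its number of $a$-labelled leaves. A signal adds a leaf. A wait removes one, and blocks if there is none. A wait followed by a signal relabels a leaf. Replacing the phaser by a new one resets the number. In addition, `main` and all node tasks are registered to one common phaser.

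A task starts a transition by checking the root label and taking the lock in one atomic step. The transition ends with a step that writes the new root label and frees the lock.

- If $i\ge1$, the transition is started by a node task labelled $a_1$. It operates on its private phasers and then changes its label or exits.
- An update with $i=0$ is started by `main`. If $j\ge1$, `main` spawns a node task and hands it the lock. That task creates its phasers and its leaf, if any, and ends the transition.
- A reset with $i=0$ is started by `main`. It announces the label $a$, flips a bit in the memory, and then signals and waits on the common phaser. Each node task keeps a copy of the bit. On seeing the change, it exits if its label is $a$. Otherwise it updates its copy and signals the common phaser.

Whenever the lock is free, all signal values on the common phaser equal the number of root resets performed so far. Hence `main` passes its wait exactly when every surviving node task has responded.

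The target is the memory with the given root label and a free lock. Without failures the simulation is exact. A failure of the lock holder keeps the lock taken forever. Any other failure of a node task deletes a subtree, and any other failure of `main` only disables transitions. So the target is reachable with failures exactly when the root label is reachable. ∎

Lemma 2 relies on the fact that sharing a phaser never enables a step. The last two theorems concern statements that break this rule.

**Theorem 8.** *Fix $G\subseteq\mathbb N^k$. For the programs of Sec. 3 extended with the counting guard $G$, control reachability with failures is decidable if and only if $G$ is downward closed.*

**Theorem 9.** *For the programs of Sec. 3 extended with `next{stmt}`, control reachability with failures is undecidable.*

*Proof of Theorems 8 and 9.* The decidable case follows from Theorem 5. For the other claims we reduce from state reachability in two-counter machines [17].

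The memory holds the machine state, or a marker showing that an instruction is in progress. Each counter is a stack of tasks called *cells*. Its value is the number of cells above the bottom one. The main task spawns the two bottom cells and writes the initial state. The top cell of a stack is *active* and the others are *dormant*. Only the active cell executes instructions on its counter.

- For a zero test, the cell knows from its location whether it is the bottom cell, and writes the next state.
- For an increment, it marks the memory, creates a phaser, spawns a child registered only to that phaser, and becomes dormant. The child becomes active and writes the next state.
- For a decrement, a cell other than the bottom one writes a request naming the counter and the next state. It then becomes *retired* and no longer belongs to the stack.

We need a *wake-up test* with two properties.

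- **(W1)** Even with failures, a dormant cell passes the test only if its most recent child has retired.
- **(W2)** Without failures, the parent of a cell that has just retired can pass the test.

A cell that passes becomes active and writes the state named in the request. By (W1) and induction on the run, the states written to the memory follow a run of the machine, and failures can only stall the simulation. By (W2), every run of the machine can be simulated. It remains to construct the test.

*A guard that is not downward closed.* There are a vector $z\notin G$ and an index $j$ with $z+\mathbf e_j\in G$, where $\mathbf e_j$ is the $j$-th unit vector. A retired cell stays forever at a location where its slot on its parent's phaser is counted by $X_j$ only. No other slot of a cell is counted.

A dormant cell starts the test by atomically claiming a request for its counter. On the phaser shared with its child it spawns numbered *helpers*, of which $z_i$ are counted by $X_i$ only, for each $i$. It executes the guard and then calls each helper by its number through the memory. The only rule of a helper answers this call and exits. The test is passed when all helpers have answered.

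No test starts before the previous one has been passed, so no other helpers exist. If all helpers answer, they were all present when the guard was executed. The counts were then $z+\mathbf e_j$ if the child was present and retired, and $z$ otherwise. Since $z\notin G$, we obtain (W1). Since $z+\mathbf e_j\in G$, we obtain (W2).

*Atomic next.* Let cells at even and odd heights swap the roles of their two variables, so that parent and child use the same variable `v` for their common phaser. A dormant cell executes `v.next{exit}` and passes the test if it gets beyond this statement. A retired cell executes `v.next{exit}` and then exits.

The dormant cell survives only if another task is chosen to execute the block. That task can only be its retired child, which gives (W1). If the child is chosen, it exits and the parent completes its signal and wait, which gives (W2). ∎

## 7 Conclusion

When tasks may fail, control reachability for phaser programs without `next{stmt}` is decidable with no bound on tasks, phasers, gaps or topology. The same procedure decides whether a reliable program has a universal safety proof. Table 1 compares these results with those of [11].

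| Phasers | Further statements | Reliable tasks [11] | Tasks may fail |
|---|---|---|---|
| Boundedly many | none | decidable | decidable (Thm. 6) |
| Boundedly many | `next{stmt}` | undecidable | decidable (Thm. 6) |
| Arbitrarily many | none | undecidable | decidable (Thm. 6) |
| Arbitrarily many | atomic memory updates | undecidable | $\mathbf F_{\omega^\omega}$-complete (Thm. 7) |
| Arbitrarily many | atomic updates, counting guard $G$ | undecidable | decidable iff $G$ is downward closed (Thm. 8) |
| Arbitrarily many | atomic updates, `next{stmt}` | undecidable | undecidable (Thm. 9) |

**Table 1.** Control reachability with arbitrarily many tasks and unbounded gaps.

Our results do not cover deadlocks. A deadlock requires shared phasers and zero gaps, and our ordering preserves neither. We also leave open the exact complexity for a fixed number of phaser variables.

## References

1. Abdulla, P.A., Čerāns, K., Jonsson, B., Tsay, Y.-K.: General decidability theorems for infinite-state systems. LICS (1996)
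2. Abdulla, P.A., Delzanno, G., Rezine, A.: Parameterized verification of infinite-state processes with global conditions. CAV (2007)
3. Abdulla, P.A., Haziza, F., Holík, L.: Parameterized verification through view abstraction. STTT 18(5) (2016)
4. Abdulla, P.A., Jonsson, B.: Verifying programs with unreliable channels. Inf. Comput. 127(2) (1996)
5. Balasubramanian, A.R., Schmidt, F.: The complexity of nested reset counter systems. LICS (2026). arXiv:2605.14850
6. Charles, P., et al.: X10: an object-oriented approach to non-uniform cluster computing. OOPSLA (2005)
7. Delzanno, G., Sangnier, A., Zavattaro, G.: Verification of ad hoc networks with node and communication failures. FMOODS/FORTE (2012)
8. Erdős, P., Rado, R.: Intersection theorems for systems of sets. J. London Math. Soc. 35 (1960)
9. Figueira, D., Figueira, S., Schmitz, S., Schnoebelen, Ph.: Ackermannian and primitive-recursive bounds with Dickson's lemma. LICS (2011)
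10. Ganjei, Z., Rezine, A., Eles, P., Peng, Z.: Safety verification of phaser programs. FMCAD (2017). arXiv:1708.02801
11. Ganjei, Z., Rezine, A., Henrio, L., Eles, P., Peng, Z.: On reachability in parameterized phaser programs. TACAS (2019). arXiv:1811.07142
12. Hoenicke, J., Majumdar, R., Podelski, A.: Thread modularity at many levels: a pearl in compositional verification. POPL (2017)
13. Huczynska, S., Ruškuc, N.: On well quasi-order of graph classes under homomorphic image orderings. arXiv:1611.01200 (2016)
14. Karbyshev, A., Bjørner, N., Itzhaky, S., Rinetzky, N., Shoham, S.: Property-directed inference of universal invariants or proving their absence. J. ACM 64(1) (2017)
15. Mascle, C., Muscholl, A., Walukiewicz, I.: Model-checking parametric lock-sharing systems against regular constraints. CONCUR (2023). arXiv:2307.04925
16. Meyer, R.: On boundedness in depth in the π-calculus. IFIP TCS (2008)
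17. Minsky, M.: Computation: Finite and Infinite Machines. Prentice-Hall (1967)
18. Padon, O., Immerman, N., Shoham, S., Karbyshev, A., Sagiv, M.: Decidability of inferring inductive invariants. POPL (2016)
19. Schmitz, S.: Complexity hierarchies beyond Elementary. ACM Trans. Comput. Theory 8(1) (2016)
20. Shirako, J., Peixotto, D.M., Sarkar, V., Scherer, W.N.: Phasers: a unified deadlock-free construct for collective and point-to-point synchronization. ICS (2008)
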